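# Short proofs of the validity and dominance theorems for sequential pairing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the validity and dominance theorems of Guan, Ahmed and Nemhauser for the pairing of inequalities in non-negative integer variables. At every non-negative integer point, the slack of a paired inequality is at least the smaller of the two original slacks. At feasible points this is the validity theorem. At unit vectors it shows that, for a nested system, every iterated pairing is dominated by the sequential pairing of an initial segment of the system. For a disjoint system with non-negative data, a threshold lemma selects a subsystem whose sequential pairing dominates a given iterated pairing. The proofs allow an inequality to be used any number of times.

## 1 Introduction

We reprove the main results of Guan, Ahmed and Nemhauser [5] on *pairing*, an operation that combines two inequalities into one. Their first result is that pairing preserves validity when the variables are non-negative integers. Since the operation is not associative, a system of inequalities has many iterated pairings. Their dominance theorems say that, for two kinds of systems, it is enough to pair in order of increasing right-hand side. If the system is *nested*, that is, its coefficients and right-hand sides are non-decreasing from row to row, only initial segments are needed. If it is *disjoint*, that is, its data are non-negative and no two rows share an integer variable, the subsystems suffice. These are Theorems 1, 4 and 7 of [5], in the numbering of the December 2004 preprint, which is the version we compare with.

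Pairing is close to mixed integer rounding [8] and to mixing [7], and [5] notes that validity can be derived from the former and, for non-negative coefficients, from the latter. In the disjoint case the resulting inequalities include the star inequalities of Atamtürk, Nemhauser and Savelsbergh [1]. Later work extended the scheme to scenario trees [6] and used mixing sets to simplify related results for stochastic lot-sizing [3].

The dominance proofs in [5] rearrange an arbitrary expression into sequential form. They use a monotonicity lemma, a lemma on subsets, and a separate merging lemma for each of the two structures. We need none of these, because we bound the coefficients of the given expression directly. In the nested case the bound is the inequality that proves validity, evaluated at unit vectors whether or not they are feasible. In the disjoint case we find the required rows one at a time, by descending into one side of each pairing.

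Several ingredients are not ours. The closed formulas for sequential pairing (Theorems 2 and 4 below) are from [5]. The estimate in our Theorem 1 is classical coefficient tightening [2] applied to the difference of two rows, and it rests on the same dichotomy as the direct validity proof in [5]. Testing an inequality at a unit vector is familiar from lifting. What we add is the deduction of nested dominance from the slack inequality, and the threshold lemma for the disjoint case.

Section 2 defines pairing and proves validity. Sections 3 and 4 treat nested and disjoint systems, and Section 5 concludes. No outside result is used in the proofs. The facet conditions and the separation algorithm of [5] are separate results, which we do not treat.

## 2 The pairing scheme

A vector $a\in\mathbb R^{n+1}$, also called a *row*, stands for the inequality $s_a(x)\ge 0$, where

$$s_a(x)=\sum_{j=1}^n a_jx_j-a_{n+1}$$

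is its *slack* at $x$. We say that $a$ *dominates* $b$, and write $a\succeq b$, if $a_j\le b_j$ for $j\le n$ and $a_{n+1}\ge b_{n+1}$. The symbols $\le$, $\min$, $\max$ and $a^+=\max\{a,0\}$ apply to each coordinate, and a scalar combined with a vector is read as a constant vector.

**Definition 1** ([5]) *If $\delta=b_{n+1}-a_{n+1}\ge0$, the pairing of $a$ and $b$ is $a\circ b=\min\{a+\delta,\max\{a,b\}\}$. Equivalently,*

$$a\circ b=a+\min\{(b-a)^+,\delta\}.\tag{1}$$

The right-hand side of $a\circ b$ is $b_{n+1}$. We always write the row with the smaller right-hand side first. In a tie either order is allowed, and the result is the first row.

**Theorem 1** *For all rows $a,b$ with $a_{n+1}\le b_{n+1}$ and all $x\in\mathbb Z^n_+$,*

$$s_{a\circ b}(x)\ \ge\ \min\{s_a(x),s_b(x)\}.\tag{2}$$

*In particular, if $a$ and $b$ are valid for $X\subseteq\mathbb Z^n_+$, then so is $a\circ b$.*

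*Proof:* We have

$$\sum_{j=1}^n\min\{(b_j-a_j)^+,\delta\}\,x_j\ \ge\ \min\Big\{\delta,\ \sum_{j=1}^n(b_j-a_j)x_j\Big\},$$

because the terms on the left are non-negative, and each is at least $\delta$ or at least $(b_j-a_j)x_j$. Adding $s_a(x)-\delta$ to both sides gives (2). □

The mixed integer version follows at once. Suppose that $s_a(x)+g^Ty\ge0$ and $s_b(x)+h^Ty\ge0$ at a point $(x,y)\in\mathbb Z^n_+\times\mathbb R^p_+$. Then (2) gives $s_{a\circ b}(x)+\max\{g,h\}^Ty\ge0$.

**Definition 2** *Let $A=\{a^1,\dots,a^K\}$ with $a^1_{n+1}\le\dots\le a^K_{n+1}$, and put $A_k=\{a^1,\dots,a^k\}$. Let $P(A)$ be the set of vectors obtained from rows of $A$ by finitely many pairings, where rows may be omitted or repeated. The sequential pairing of $A$ is*

$$\Delta(A)=(\cdots((a^1\circ a^2)\circ a^3)\cdots)\circ a^K .$$

Subsets of $A$ inherit its order. If $k$ is the largest index occurring in an expression for $c\in P(A)$, then $c\in P(A_k)$ and $c_{n+1}=a^k_{n+1}$. Applying (2) to each pairing in the expression gives

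$$s_c(x)\ \ge\ \min_{i\le k}s_{a^i}(x)\qquad\text{for all }x\in\mathbb Z^n_+.\tag{3}$$

## 3 The nested case

The set $A$ is *nested* if $a^1\le\dots\le a^K$. The entries may have either sign. Let $e_1,\dots,e_n$ be the unit vectors of $\mathbb R^n$, so that $s_a(e_j)=a_j-a_{n+1}$. For a nested set, sequential pairing attains the bound (3) at all of these points.

**Theorem 2** *If $A$ is nested, then for all $k\le K$ and $j\le n$,*

$$s_{\Delta(A_k)}(e_j)=\min_{i\le k}s_{a^i}(e_j).$$

*Proof:* If $a\le b$, then $a\circ b=\min\{a+\delta,b\}$. Thus $a\circ b\le b$, and (2) is an equality at $e_j$. Starting from $\Delta(A_1)=a^1$, we get $\Delta(A_k)\le a^k\le a^{k+1}$ at each step, so this observation applies to every pairing in the sequence. □

**Theorem 3** *Let $A$ be nested, and let $k$ be the largest index occurring in an expression for $c\in P(A)$. Then $\Delta(A_k)\succeq c$. Hence every non-dominated member of $P(A)$ is one of $\Delta(A_1),\dots,\Delta(A_K)$.*

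*Proof:* Both vectors have right-hand side $a^k_{n+1}$. By (3) and Theorem 2, $s_c(e_j)\ge s_{\Delta(A_k)}(e_j)$, that is, $c_j\ge\Delta(A_k)_j$ for all $j\le n$. □

This is Theorem 4 of [5], and the case $k=K$ gives Theorem 3 of [5].

## 4 The disjoint case

The set $A$ is *disjoint* if its rows are non-negative and, for each $j\le n$, at most one row has a non-zero $j$th entry. Here the slack bound alone does not imply dominance.

**Example.** Take $a^1=(1,0,1)$ and $a^2=(0,2,2)$, so that $a^1\circ a^2=(1,1,2)$. The vector $c=(\tfrac12,\tfrac32,2)$ is the average of $a^2$ and $a^1\circ a^2$, so it satisfies (3) with $k=2$. None of $a^1$, $a^2$ and $a^1\circ a^2$ dominates it.

We first record the sequential pairing of a disjoint set, and then prove a lower bound of the same shape for arbitrary pairings.

**Theorem 4** *Let $B=\{b^1,\dots,b^m\}$ be disjoint, and put $t_0=-\infty$ and $t_i=b^i_{n+1}$. Then for all $j\le n$,*

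$$\Delta(B)_j=\max_{1\le i\le m}\min\{b^i_j,\ t_i-t_{i-1}\}.$$

*Proof:* By (1), coordinate $j$ stays zero until the row $b^i$ with $b^i_j>0$ is reached, if there is one. It then becomes $\min\{b^i_j,t_i-t_{i-1}\}$, and later rows leave it unchanged. □

**Lemma 1** *Suppose that the rows of $A$ are non-negative. Let $c\in P(A)$ and $-\infty\le t<c_{n+1}$. Then some $a\in A$ satisfies*

$$t<a_{n+1}\le c_{n+1}\qquad\text{and}\qquad c\ge\min\{a,\ a_{n+1}-t\}.$$

*Proof:* We use induction on the length of an expression for $c$. If $c\in A$, take $a=c$. Otherwise $c=u\circ v$ with $\delta=v_{n+1}-u_{n+1}\ge 0$. By (1), pairing preserves non-negativity, so $u\ge0$, and

$$c\ge u,\qquad c\ge\min\{v,u+\delta\}\ge\min\{v,\delta\}.$$

If $t<u_{n+1}$, the row chosen for $u$ works for $c$. If $t\ge u_{n+1}$, the row $a$ chosen for $v$ works for $c$, since $\delta\ge a_{n+1}-t$. □

**Theorem 5** *Let $A$ be disjoint, and let $k$ be the largest index occurring in an expression for $c\in P(A)$. Then $\Delta(B)\succeq c$ for some $B\subseteq A_k$ with $a^k\in B$.*

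*Proof:* Put $t_0=-\infty$. While $t_{i-1}<c_{n+1}$, let $b^i\in A_k$ be a row given by Lemma 1 for $t=t_{i-1}$, and put $t_i=b^i_{n+1}$. The $t_i$ increase strictly and $A_k$ is finite, so the process stops with $t_m=c_{n+1}$. Since $c\ge\min\{b^i,t_i-t_{i-1}\}$ for every $i$, Theorem 4 shows that $\Delta(B)\succeq c$ for $B=\{b^1,\dots,b^m\}$. If $b^m\ne a^k$, append $a^k$ to $B$. This last pairing has $\delta=0$ and does not change $\Delta(B)$. □

The case $k=K$ gives Theorem 7 of [5].

## 5 Conclusions

The validity of pairing and the dominance theorem for nested systems are two readings of the slack inequality (2). The dominance theorem for disjoint systems follows by repeated use of Lemma 1. The inductions in [5] split the rows into two disjoint groups, and so are written for expressions in which each row occurs once. The arguments here apply unchanged when rows are repeated.

The two lower bounds need little structure: (3) holds for every system, and Lemma 1 for every non-negative system. Nestedness and disjointness serve only to show that a sequential pairing attains them. It would be interesting to find a comparable bound for the systems on scenario trees studied in [4, 6].

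## References

[1] A. Atamtürk, G. L. Nemhauser and M. W. P. Savelsbergh. The mixed vertex packing problem. *Mathematical Programming*, 89:35–53, 2000.

[2] A. L. Brearley, G. Mitra and H. P. Williams. Analysis of mathematical programming problems prior to applying the simplex algorithm. *Mathematical Programming*, 8:54–83, 1975.

[3] M. Di Summa and L. A. Wolsey. Lot-sizing on a tree. *Operations Research Letters*, 36:7–13, 2008.

[4] Y. Guan, S. Ahmed, G. L. Nemhauser and A. J. Miller. A branch-and-cut algorithm for the stochastic uncapacitated lot-sizing problem. *Mathematical Programming*, 105:55–84, 2006.

[5] Y. Guan, S. Ahmed and G. L. Nemhauser. Sequential pairing of mixed integer inequalities. Preprint, Georgia Institute of Technology, December 22, 2004. Journal version: *Discrete Optimization*, 4:21–39, 2007.

[6] Y. Guan, S. Ahmed and G. L. Nemhauser. Cutting planes for multistage stochastic integer programs. *Operations Research*, 57:287–298, 2009.

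[7] O. Günlük and Y. Pochet. Mixing mixed-integer inequalities. *Mathematical Programming*, 90:429–457, 2001.

[8] G. L. Nemhauser and L. A. Wolsey. A recursive procedure to generate all cuts for 0-1 mixed integer programs. *Mathematical Programming*, 46:379–390, 1990.
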